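\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,xspace}
\usepackage[round]{natbib}
\newtheorem{mytheorem}{Theorem}
\newtheorem{myproposition}{Proposition}
\newtheorem{myexample}{Example}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}

\newcommand{\countsweep}{\mbox{\sc CountSweep}\xspace}
\newcommand{\gapsweep}{\mbox{\sc GapSweep}\xspace}
\newcommand{\queuesweep}{\mbox{\sc QueueSweep}\xspace}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\optmax}{\mathrm{OPT}_{\max}}
\newcommand{\opttot}{\mathrm{OPT}_{\mathrm{total}}}

\title{Strategy Proof Location of Identical Facilities with No Spare Capacity\\ on Trees and in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
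\maketitle

\begin{abstract}
Capacity limits are known to help strategy proof facility location on the line. We show that they also help well beyond the line. We consider $m\geq 2$ facilities of capacity $k\geq 2$ and exactly $n=mk$ agents, each of whom must use the facility assigned to them. We give a deterministic, anonymous and strategy proof mechanism that has a bounded approximation ratio for any number of facilities, on any tree, and in Euclidean or Manhattan space of any dimension. It runs in polynomial time. In any fixed dimension, its ratio is $O(m)$ for the maximum distance and $O(n)$ for the total distance. The second bound is optimal up to a constant factor among deterministic, anonymous and strategy proof mechanisms. To our knowledge, deterministic strategy proof mechanisms with a bounded ratio for this problem were previously known only on the line. By contrast, in the classical uncapacitated model they do not exist even for two facilities on a star. Finally, we show that cycles are an obstacle. On a network with at least one unbounded edge, a deterministic, anonymous and strategy proof mechanism with a bounded ratio exists iff the network is a tree.
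\end{abstract}

\section{Introduction}

In a facility location problem, agents report where they are, and a mechanism decides where to build the facilities that serve them. We want the agents to have no reason to lie, and we want the total or maximum distance that they travel to be within a bounded factor of the optimum \citep{pt2013}. With several facilities, deterministic mechanisms can rarely deliver both. No anonymous mechanism does so for three facilities on the line, and no mechanism at all does so for two facilities on a star \citep{ft2014}.

Many facilities, such as classrooms or clinics, have a fixed number of places. \citet{walsh2020a} studied such capacity limits on the line, and made the surprising observation that they can improve approximation guarantees. He asked whether his results extend to trees, to networks, and to the plane with rectilinear or Euclidean distances. \citet{awz2024} later showed that, with identical facilities and no spare capacity, a bounded ratio is possible for any number of facilities. Their mechanisms are again for the line. They sort the agents and cut the sorted list into blocks, and there is no obvious substitute for this step in the plane.

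Our contribution is to show that, with identical facilities and no spare capacity, the line is not needed. We give a deterministic, anonymous and strategy proof mechanism for any number $m$ of facilities in any product of $d$ trees. This includes a single tree, a rectangular region, and $\mathbb{R}^d$ with Euclidean or Manhattan distances. For fixed $d$, the approximation ratio is $O(m)$ for the maximum distance and $O(n)$ for the total distance, where $n$ is the number of agents (Theorem~\ref{queue}). No deterministic, anonymous and strategy proof mechanism improves the second bound by more than a constant factor (Theorem~\ref{lower}). The result does not extend to all networks. Among networks with an unbounded edge, such mechanisms have a bounded ratio only on trees (Theorem~\ref{cycle}).

The idea is to cut space into cells, one coordinate at a time, so that the number of agents in each cell is a multiple of the capacity. Cuts in different coordinates can conflict, and an agent who can influence which cut survives has a reason to lie. We therefore decide each cut using only the agents on one side of it, and arrange that only agents on the other side can gain from it. Although the cuts are decided separately, divisibility ensures that they always fit together.

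\section{Formal Background}

A {\em network} is a connected graph with finitely many edges. Each edge is a segment of positive length, or a half line attached at its end, which we call a {\em ray}. Agents and facilities may be anywhere on an edge, and distances are lengths of shortest paths. A {\em tree} is a network with no cycle. For example, the real line is a tree with one vertex and two rays.

Our mechanisms work in a product $X=T_1\times\cdots\times T_d$ of trees. We write $\delta_a$ for distance in $T_a$, and apply it to points of $X$ by taking their $a$th coordinates. For a fixed $q\in[1,\infty]$, the distance $\delta(x,y)$ in $X$ is the $\ell_q$ norm of $(\delta_1(x,y),\ldots,\delta_d(x,y))$. When every $T_a$ is the real line, $q=1$ gives Manhattan space and $q=2$ gives Euclidean space. We also use $\delta_\infty=\max_a\delta_a$, which satisfies $\delta_\infty\leq\delta\leq d^{1/q}\delta_\infty$. For a set $C$ of agents, $\diam(C)$ is the largest $\delta_\infty$ distance between two of them.

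Throughout, there are $m\geq2$ facilities of capacity $k\geq2$, and a set $N$ of $n=mk$ agents. Agent $i$ is at $x_i$. A {\em solution} locates the facilities and assigns $k$ agents to each. We call the agents assigned to one facility a {\em group}. Facilities may share a location. As in \citet{aziz2020} and \citet{walsh2020a}, an agent must use the facility to which they are assigned. We write $\opttot$ and $\optmax$ for the least total distance and the least maximum distance travelled in any solution.

A {\em mechanism} maps reported locations to a solution. All mechanisms in our results are deterministic. A mechanism is {\em strategy proof} iff, whatever the others report, no false report gets an agent served closer to their true location than the true report does. It is {\em anonymous} iff, whenever two agents with different reports exchange them, they also exchange the locations at which they are served. Our mechanisms satisfy a stronger condition: where an agent is served depends only on their report and on the multiset of all reports.

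A mechanism has {\em approximation ratio} $\rho$ for the total distance iff the total distance in its solution is always at most $\rho\cdot\opttot$, and likewise for the maximum distance. The ratio is {\em bounded} iff some finite $\rho$ works for the given space, $m$ and $k$. The two objectives are within a factor $n$ of each other, so boundedness does not depend on which we choose.

\section{Known Results}

We first recall the closest earlier work, and the ideas that we take from it.

\subsection{Uncapacitated Facilities}

For two facilities, deterministic and strategy proof mechanisms with a bounded ratio exist on the line \citep{pt2013} and on the circle \citep{lu2010}. Theorems 7.1 and 8.1 of \citet{ft2014} give the two impossibility results mentioned in the introduction. Recent progress with three or more facilities has used randomization \citep{ams2026,jia2026}. In this classical model an agent may use any facility, even after lying. The capacitated model therefore differs in two ways: facilities have limits, and assignments are binding.

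\subsection{Capacitated Facilities}

\citet{aziz2020} introduced the model, and gave the {\sc InnerPoint} and {\sc ExtendedEndPoint} mechanisms for two facilities on the line. \citet{walsh2020a} studied when anonymity, Pareto optimality and strategy proofness are compatible on the line. A companion paper gives negative results for these three axioms in Euclidean and Manhattan space \citep{walsh2020b}. We do not ask for Pareto optimality.

The closest work to ours is that of \citet{awz2024}. On the line with $n=mk$, their propagating mechanisms are anonymous and strategy proof. Their ratio is $2$ for the maximum distance and about $n/2$ for the total distance. On the line itself, these bounds are better than ours. Each facility is placed no nearer than the mirror image of the previous facility in the last agent that it serves. Similar reflections appear in \citet{lu2010} and \citet{aziz2020}, and we use this device too. What we add is a form of it that works on trees, and a strategy proof way to make the cuts in different coordinates agree.

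\section{Sweep Mechanisms}

All our mechanisms have the same form. They differ only in the rule that decides where space is cut.

\subsection{Cut Rules}

Fix a vertex of each tree as its root. A {\em branch} of $T_a$ is a connected component $B$ of $T_a\setminus\{p\}$, for some point $p$, that does not contain the root. We call $p$ the {\em base} of $B$. On the real line rooted at $0$, the branches are $(p,\infty)$ and $(-\infty,-p)$ for $p\geq0$. Two branches of one tree are nested or disjoint. Also,
\begin{equation}\label{base}
\delta_a(u,v)=\delta_a(u,p)+\delta_a(p,v)>\delta_a(u,p)\qquad\mbox{whenever $u\notin B$ and $v\in B$.}
\end{equation}
The {\em insiders} $\In(B)$ are the agents whose reported $a$th coordinate is in $B$. The other agents are the {\em outsiders} $\Out(B)$.

We use the following notation whenever a point $z\in T_a$ has been fixed. Let $h$ be its distance from the root, and let $\gamma(t)$ be the point at distance $t$ along the path from the root to $z$. For $0\leq t<h$, let $B_t$ be the branch with base $\gamma(t)$ that contains $z$. For an agent $j$, let $\gamma(t_j)$ be the point of this path nearest to their $a$th coordinate. Then
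\begin{equation}\label{proj}
\Out(B_t)=\{j : t_j\leq t\},\qquad |t_i-t_j|\leq\delta_a(x_i,x_j),\qquad \delta_a(x_j,\gamma(t))\geq t-t_j .
\end{equation}
In particular, $[0,h)$ splits into at most $n+1$ intervals of the form $[s,e)$ on which the outsiders do not change. On such an interval, the distance of every outsider from the base grows at unit speed.

Given the reports, a {\em cut rule} declares each branch of each tree to be {\em open} or {\em closed}. We need three properties.
\begin{description}
\item[Regular.] For every $z$, the times $t$ at which $B_t$ is open form a finite union of intervals $[s,e)$.
\item[Blind.] Whether $B$ is open depends only on $B$ and on the multiset of the outsiders' reports. All coordinates of these reports may be used.
\item[Balanced.] For any open branches, at most one from each tree, the number of agents outside all of them is divisible by $k$.
\end{description}
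The {\em closed length} of $z$ is the total length of the times $t\in[0,h)$ at which $B_t$ is closed. We write $\lambda$ for the largest closed length of any coordinate of any report.

\subsection{The Walk}

For each branch $B$ and each $r>0$, fix a point $B[r]$ of $B$ at distance $r$ from the base, if there is one. These choices do not depend on the reports.

In the {\em walk to $z$}, a walker leaves the root at time $0$ and travels to $z$ at unit speed. The walker holds an {\em offer} $y\in T_a$, which starts at the root. At time $t<h$, the walker is at $p=\gamma(t)$ and is about to enter $B=B_t$. If $B$ is closed, the offer does not move. If $B$ is open, let $r=\delta_a(p,y)$. There are four cases.
\begin{description}
\item[Carry.] If $y=p$, the offer moves along with the walker.
\item[Approach.] If $y\in B$, the offer does not move.
\item[Reflect.] If $y\neq p$, $y\notin B$ and $B[r]$ exists, the offer jumps to $B[r]$. We are then in the previous case.
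\item[Blocked.] If $y\neq p$, $y\notin B$ and $B[r]$ does not exist, the offer does not move.
\end{description}
The {\em final offer} is the offer held on arrival at $z$.

For a regular rule, this is a finite process. Split $[0,h)$ into finitely many intervals $[s,e)$ on which the status of $B_t$ is constant and the walker meets no vertex after time $s$. Consider an interval on which $B_t$ is open. A walk that is blocked at time $s$ stays blocked, since $r$ grows while the branch shrinks. Otherwise, after at most one jump at time $s$, the walker approaches the offer until reaching it, and carries it from then on.

The {\em sweep mechanism} of a cut rule makes one walk to each coordinate of each report. It serves agent $i$ at the point of $X$ whose coordinates are the $d$ final offers of their walks. At a point where $ck$ agents are to be served, it builds $c$ facilities. We will show that no other numbers of agents occur. First, we show that walking to the wrong point never helps.

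\begin{myproposition}\label{walk}
Let $z,z'\in T_a$. Suppose we walk to $z$ and to $z'$ under two regular choices of open branches that agree on every branch containing both $z$ and $z'$. Then the respective final offers $y$ and $y'$ satisfy $\delta_a(z,y)\leq\delta_a(z,y')$.
\end{myproposition}
\myproof
Let $u$ be the last common point of the two paths. Every branch entered before reaching $u$ contains both $z$ and $z'$. Hence both walkers arrive at $u$ with the same offer $y_0$.

In the walk to $z$, the offer never gets further from $z$. Carrying moves it towards $z$. If it jumps from $v\notin B$ to $w\in B$, where $B$ has base $p$ and contains $z$, then by (\ref{base}),
\[ \delta_a(z,w)\leq\delta_a(z,p)+\delta_a(p,w)=\delta_a(z,p)+\delta_a(p,v)=\delta_a(z,v). \]
In the walk to $z'$, from $u$ onwards, the offer never gets nearer to $z$. Carrying moves it away from $z$. The branches entered do not contain $z$, so a jump from $v$ to $w\in B$ gives
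\[ \delta_a(z,w)=\delta_a(z,p)+\delta_a(p,w)=\delta_a(z,p)+\delta_a(p,v)\geq\delta_a(z,v). \]
Therefore $\delta_a(z,y)\leq\delta_a(z,y_0)\leq\delta_a(z,y')$.
\myqed

\begin{mytheorem}\label{sweep}
The sweep mechanism of a regular, blind and balanced cut rule always returns a solution. It is anonymous and strategy proof, and serves every agent at a nearest facility. No agent travels further than $2d^{1/q}\lambda$. In $\mathbb{R}^d$, no agent travels further than $d^{1/q}\lambda$.
\end{mytheorem}
\myproof
We first show that a solution is returned. Call two agents equivalent iff they are insiders of exactly the same open branches. In each tree, the walks of two equivalent agents coincide until their paths part. Every branch entered after that contains just one of the two agents, and so is closed. Equivalent agents are therefore served at the same point. It remains to show that $k$ divides the size of every equivalence class.

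There are only finitely many different sets $\In(B)$. The indicator function of a class is thus a finite product of factors $\mathbf{1}_{\In(B)}$ and $1-\mathbf{1}_{\In(B)}$ with $B$ open. Expanding, it is an integer combination of products of factors $\mathbf{1}_{\In(B)}$. Branches of one tree are nested or disjoint, so each product is zero or reduces to one with at most one branch from each tree. Now substitute $\mathbf{1}_{\In(B)}=1-\mathbf{1}_{\Out(B)}$ and expand again. The size of the class becomes an integer combination of $n$ and of sizes of intersections of sets $\Out(B)$, for open branches from different trees. As the rule is balanced, all of these are divisible by $k$.

As the rule is blind, the open branches depend only on the multiset of reports. Hence the mechanism is anonymous.

For strategy proofness, suppose agent $i$ reports $x_i'$ in place of $x_i$. Let $z$ and $z'$ be the $a$th coordinates of $x_i$ and $x_i'$. A branch containing both $z$ and $z'$ has the same outsiders, with the same reports, in both cases. Its status is therefore unchanged. By Proposition~\ref{walk}, lying does not bring the agent's facility nearer in coordinate $a$. This holds for every $a$, so lying does not help. Applying Proposition~\ref{walk} to the coordinates of two different agents shows in the same way that nobody is nearer to another agent's facility than to their own.

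Finally, consider one walk, and let $c(t)$ be the distance from the walker to the offer. We have $c(0)=0$. Jumps do not change $c$, and it never grows faster than unit speed. It can grow only when $B_t$ is closed or the walk is blocked. If the walk is never blocked, then $c(h)\leq\lambda$. This is always so on the real line. Otherwise, let $t$ be the first time at which it is blocked. Then $c(t)\leq\lambda$. The branch $B_t$ contains $z$ but has no point at distance $c(t)$ from its base, so $h-t<c(t)$. Thus $c(h)\leq c(t)+(h-t)\leq2\lambda$. Taking the $\ell_q$ norm over the $d$ coordinates completes the proof.
\myqed

Incentives are now taken care of. Our task is to find blind and balanced rules with a small closed length.

\section{Trees}

On a single tree, it is enough to count. The \countsweep mechanism opens a branch iff its number of outsiders is divisible by $k$.

\begin{mytheorem}\label{tree}
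On any tree, with $m$ facilities of capacity $k$ and $n=mk$ agents, the \countsweep mechanism is anonymous and strategy proof. Its approximation ratio is at most $4m$ for the maximum distance and $2n$ for the total distance.
\end{mytheorem}
\myproof
The rule is regular by (\ref{proj}). It is blind, and it is balanced because there is only one tree. Fix a walk, and take the groups of any solution. If $B_t$ is closed, then some group $G$ has both insiders and outsiders. By (\ref{proj}), $t$ then lies in $[\min_{j\in G}t_j,\max_{j\in G}t_j)$, an interval of length at most $\diam(G)$. Hence $\lambda\leq\sum_G\diam(G)$. The diameter of a group is at most the total distance that its members travel, and at most twice the maximum distance. Choosing optimal solutions gives $\lambda\leq\opttot$ and $\lambda\leq2m\cdot\optmax$. By Theorem~\ref{sweep}, each agent travels at most $2\lambda$.
\myqed

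These bounds do not depend on the shape of the tree or the lengths of its edges. We contrast this with the classical model, in which a single vertex of degree three already rules out a bounded ratio for two facilities.

\section{Two or More Dimensions}

With more than one coordinate, counting is no longer balanced.

\begin{myexample}\label{rect}
Let $m=k=2$, and root both axes of the plane at $0$. Put agents at $(0,0)$, $(0,2)$, $(3,0)$ and $(3,2)$. A vertical cut leaves two agents on each side, and so does a horizontal cut. Making both cuts leaves four cells with one agent in each, and would need four facilities.
\end{myexample}

We must give up one of the two cuts, and a blind rule must do so without looking at the agents beyond the cut. Our remedy is to leave a gap after the outsiders. The gap must be as wide as the distance that they need in order to form groups among themselves.

A {\em grouping} of a set $L$ of agents is a partition of $L$ into parts whose sizes are divisible by $k$. The {\em $r$-components} of $L$ are the connected components of the graph on $L$ that joins two agents iff their $\delta_\infty$ distance is at most $r$. Let $\tau(L)$ be the least $r\geq0$ for which the $r$-components form a grouping. We set $\tau(L)=\infty$ if $k$ does not divide $|L|$, and $\tau(\emptyset)=0$. The \gapsweep mechanism opens a branch $B$ of $T_a$ with base $p$ iff
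\[ \delta_a(x_j,p)\geq\tau(\Out(B))\qquad\mbox{for every $j\in\Out(B)$.} \]

In Example~\ref{rect}, the two left agents have $\tau=2$. The walk along the first axis to $3$ finds an open branch at $2$, where the offer is reflected from $0$ to $4$. The two lower agents have $\tau=3$, so the walk along the second axis to $2$ finds no open branch. The facilities are built at $(0,0)$ and $(4,0)$.

\begin{mytheorem}\label{gap}
In any product of $d$ trees, with $m$ facilities of capacity $k$ and $n=mk$ agents, the \gapsweep mechanism is anonymous and strategy proof. Its approximation ratio for the maximum distance is at most $8d^{1/q}m$. In $\mathbb{R}^d$, it is at most $4d^{1/q}m$.
\end{mytheorem}
\myproof
The rule is blind. While the outsiders of $B_t$ do not change, their distances from the base grow at unit speed, so the condition for opening has the form $t\geq t_0$. The rule is thus regular.

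To show that it is balanced, take some open branches. Let $B$ be one of them for which $r=\tau(\Out(B))$ is least. Let $B'$ be any of them, and let $p'$ be its base in the tree $T_a$. For $j\in\Out(B')$ and $j'\in\In(B')$, we have by (\ref{base}) that
\[ \delta_\infty(x_j,x_{j'})>\delta_a(x_j,p')\geq\tau(\Out(B'))\geq r. \]
Each $r$-component of $\Out(B)$ is therefore wholly inside or wholly outside $B'$. It follows that the agents outside all the branches are a union of $r$-components of $\Out(B)$. Each of these has size divisible by $k$, as required.

To bound $\lambda$, let $D=2\cdot\optmax$, and take a solution that is optimal for the maximum distance. Its groups have diameter at most $D$. Fix a walk. For each group $G$, mark the interval $[\min_{j\in G}t_j,\ \max_{j\in G}t_j+D)$, which has length at most $2D$. Suppose that $t$ is not marked. Then each group has $t_j>t$ for all its members, or $t_j\leq t-D$ for all its members. By (\ref{proj}), $\Out(B_t)$ is a union of groups, and every outsider is at distance at least $D$ from the base. The $D$-components of $\Out(B_t)$ are also unions of groups, so $\tau(\Out(B_t))\leq D$. Hence $B_t$ is open. This gives $\lambda\leq2mD=4m\cdot\optmax$, and Theorem~\ref{sweep} completes the proof.
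\myqed

For instance, the ratio is at most $4\sqrt2\,m$ in the Euclidean plane and $8m$ in the Manhattan plane, whatever the capacity of the facilities.

\section{Welfare Bounds}

We now turn to the total distance. Since $\optmax\leq\opttot$, Theorem~\ref{gap} gives a ratio of $O(mn)$ in fixed dimension. The factor $m$ arises because one widely spread group can force a gap after every later group. We remove it by making each part of a grouping pay for its own diameter just once.

Let $B$ be a branch of $T_a$ with base $p$. For a nonempty set $C$ of outsiders, let $\dist(C,B)=\min_{j\in C}\delta_a(x_j,p)$. A grouping $\Pi$ of $\Out(B)$ {\em clears} $B$ iff
\begin{equation}\label{clear}
d\sum_{C\in\Pi:\ \dist(C,B)\leq s}\diam(C)\ \leq\ s\qquad\mbox{for every $s\geq0$.}
\end{equation}
Different branches may be cleared by unrelated groupings. Nevertheless, the resulting cuts always fit together.

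\begin{myproposition}\label{balanced}
A cut rule is balanced if it opens a branch only when some grouping of the outsiders clears it.
\end{myproposition}
\myproof
Let $A_0$ be a nonempty set of coordinates. For $a\in A_0$, let $B^a$ be an open branch of $T_a$ with base $p_a$, cleared by $\Pi_a$. Let $Q$ be the set of agents outside all these branches. Suppose that $k$ does not divide $|Q|$.

Call a pair $(A,K)$, with $\emptyset\neq A\subseteq A_0$ and $K\subseteq Q$, a {\em witness} iff $k$ does not divide $|K|$ and
\[ C\setminus K\subseteq\bigcup_{b\in A}\In(B^b)\qquad\mbox{for every $a\in A$ and every $C\in\Pi_a$ that meets $K$.} \]
The pair $(A_0,Q)$ is a witness. Choose a witness $(A,K)$ with $|A|+|K|$ least. For $a\in A$, let $\mathcal{C}_a$ consist of the parts of $\Pi_a$ that meet $K$. These parts cover $K$. Let $U$ be the union of all the parts in all the $\mathcal{C}_a$. We make three observations.

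First, $|A|\geq2$. Indeed, no part of $\Pi_a$ contains an insider of $B^a$. If $A=\{a\}$, then $K$ would be a union of parts of $\Pi_a$, and its size would be divisible by $k$.

Second, $U$ contains an insider of $B^b$ for every $b\in A$. Otherwise, $(A\setminus\{b\},K)$ would be a smaller witness.

Third, $K$ cannot be split into two nonempty sets so that no part in any $\mathcal{C}_a$ meets both. Otherwise, one of the two sets would have a size not divisible by $k$, and with $A$ it would form a smaller witness.

By the third observation, any two agents of $U$ are linked by a chain of distinct parts from the $\mathcal{C}_a$ in which consecutive parts intersect. Hence
\[ \diam(U)\leq\Lambda,\qquad\mbox{where }\Lambda=\sum_{a\in A}\ \sum_{C\in\mathcal{C}_a}\diam(C). \]
Fix $a\in A$. By the second observation, there is an insider $j'$ of $B^a$ in $U$. Any member $j$ of a part in $\mathcal{C}_a$ is an outsider of $B^a$, so (\ref{base}) gives $\delta_a(x_j,p_a)<\delta_a(x_j,x_{j'})\leq\Lambda$. Thus $s=\max_{C\in\mathcal{C}_a}\dist(C,B^a)$ is less than $\Lambda$. Applying (\ref{clear}) with this $s$ gives $\sum_{C\in\mathcal{C}_a}\diam(C)<\Lambda/d$. Summing over the at most $d$ coordinates in $A$ gives $\Lambda<\Lambda$, a contradiction.
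\myqed

We are therefore free to try any groupings that we like. To keep the running time polynomial, we try only a few. One comes from the moat growing algorithm of \citet{gw1995}.

Let $L$ be a set of agents whose size is divisible by $k$. Each $j\in L$ has a radius $r_j$, initially $0$. At any moment, the {\em clusters} are the connected components of the graph on $L$ that joins $i$ and $j$ iff $\delta_\infty(x_i,x_j)\leq r_i+r_j$. A cluster is {\em active} iff its size is not divisible by $k$. The radii of the agents in active clusters grow at unit speed, and the other radii do not change. An active cluster is never the only cluster, so clusters keep merging until none is active. The final clusters are the {\em moat grouping} of $L$. No ties need to be broken, so this grouping does not depend on the names of the agents.

The {\em candidates} for $L$ are its moat grouping, together with every partition of $L$ into $r$-components that is a grouping. There are at most $n+1$ of them. The only candidate for the empty set is the empty grouping, and there are no candidates if $k$ does not divide $|L|$. The \queuesweep mechanism opens a branch iff some candidate for its outsiders clears it.

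Call a grouping $\Pi$ of $N$ {\em hereditary} iff, for every union $L$ of parts of $\Pi$, the parts within $L$ form a candidate for $L$.

\begin{myproposition}\label{length}
For the \queuesweep rule and any hereditary grouping $\Pi$, we have $\lambda\leq(d+1)\sum_{C\in\Pi}\diam(C)$.
\end{myproposition}
\myproof
Fix a walk. By (\ref{proj}), the times at which some part of $\Pi$ has both insiders and outsiders have total length at most $\sum_C\diam(C)$.

Consider any other time $t$ at which $B_t$ is closed. Let $e_C=\max_{j\in C}t_j$. The parts with $e_C\leq t$ form a candidate for $\Out(B_t)$, so they violate (\ref{clear}) for some $s\geq0$. By (\ref{proj}), each of them has $\dist(C,B_t)\geq t-e_C$. Therefore
\[ \sum_{C\in\Pi:\ t-s\leq e_C\leq t}d\cdot\diam(C)\ >\ s. \]
Now imagine a queue in which a job of length $d\cdot\diam(C)$ arrives at time $e_C$ for each $C\in\Pi$. A single server works at unit speed whenever there is work to do. More than $s$ units of work arrive during $[t-s,t]$, so the server is busy at time $t$. The total time for which it is busy is $d\sum_C\diam(C)$. Adding the two bounds gives the result.
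\myqed

\begin{myproposition}\label{cheap}
There is a hereditary grouping whose diameters sum to at most $4m\cdot\optmax$, and one whose diameters sum to at most $4\cdot\opttot$.
\end{myproposition}
\myproof
For the first, let $D=2\cdot\optmax$ and take the $D$-components of $N$. Each is a union of groups of a solution that is optimal for the maximum distance, so they form a grouping. It is hereditary, since the $D$-components of a union of $D$-components are those same components. A component made of $g$ groups has diameter at most $(2g-1)D$, because we can cross it using at most $g$ steps within groups and $g-1$ steps between groups. The diameters thus sum to at most $2mD$.

For the second, take the moat grouping of $N$. Radii never shrink, so agents in different final clusters are never joined. Running the process on a union of final clusters therefore reproduces those clusters, and the grouping is hereditary. The rest of the argument follows \citet{gw1995}. Let $w_S$ be the time for which the set $S$ has been an active cluster. We claim that, at every moment, every cluster $C$ satisfies
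\begin{equation}\label{span}
\delta_\infty(x_i,x_j)+r_i+r_j\leq2\sum_{S\subseteq C}w_S\qquad\mbox{for all $i,j\in C$, including $i=j$.}
\end{equation}
Initially both sides are $0$. They grow at speed $2$ while $C$ is active, and are constant while it is not. Suppose that $C_1$ and $C_2$ merge because $\delta_\infty(x_u,x_v)\leq r_u+r_v$ for some $u\in C_1$ and $v\in C_2$. For $i\in C_1$ and $j\in C_2$, add (\ref{span}) for $i,u$ to (\ref{span}) for $v,j$. The triangle inequality then gives (\ref{span}) for $i,j$ in $C_1\cup C_2$. Simultaneous merges can be treated one after another. This proves the claim, and so the final diameters sum to at most $2\sum_Sw_S$.

For any two agents $i$ and $j$, the sum of $w_S$ over the sets containing exactly one of them equals $r_i+r_j$ at the moment they first share a cluster, or at the end if they never do. This sum is therefore at most $\delta_\infty(x_i,x_j)$. Now take a solution that is optimal for the total distance. In each group, choose an agent nearest to the facility, and link every other member to this agent. The links have total length at most $2\cdot\opttot$. An active cluster is not a union of groups, so it contains exactly one end of some link. Hence $\sum_Sw_S\leq2\cdot\opttot$.
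\myqed

We can now prove our main result.

\begin{mytheorem}\label{queue}
In any product of $d$ trees, with $m$ facilities of capacity $k$ and $n=mk$ agents, the \queuesweep mechanism is anonymous and strategy proof. Its approximation ratio is at most $\alpha m$ for the maximum distance and $\alpha n$ for the total distance, where $\alpha=8(d+1)d^{1/q}$. In $\mathbb{R}^d$, both bounds can be halved. The mechanism uses a number of arithmetic operations polynomial in $n$, $d$ and the number of edges.
\end{mytheorem}
\myproof
The rule is blind, and it is balanced by Proposition~\ref{balanced}. Condition (\ref{clear}) need only be checked at the values $s=\dist(C,B)$ for $C\in\Pi$. While the outsiders of $B_t$ do not change, the candidates do not change either, and all these distances grow at unit speed. Each candidate therefore clears $B_t$ exactly when $t\geq t_0$, for a threshold $t_0$ given by these finitely many inequalities. So the rule is regular, and Theorem~\ref{sweep} applies.

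By Propositions~\ref{length} and~\ref{cheap}, $\lambda\leq4(d+1)\min(m\cdot\optmax,\opttot)$. Every agent thus travels at most $\alpha\min(m\cdot\optmax,\opttot)$, and at most half of this in $\mathbb{R}^d$. Both ratios follow.

There are $nd$ walks, and each meets at most $n+1$ sets of outsiders. Each set has at most $n+1$ candidates, and each candidate is found with fewer than $n$ merges. The thresholds and the vertices split a walk into polynomially many intervals, with at most one jump in each. We can take $B[r]$ on a fixed longest path into $B$ from its base.
\myqed

The bound for the total distance has the best possible order. The following argument was given for the line by \citet[Theorem 7]{awz2024}. We include it to show that it applies in all our spaces.

\begin{mytheorem}\label{lower}
In any product of trees, with $m\geq2$ facilities of capacity $k\geq2$ and $n=mk$ agents, every deterministic, anonymous and strategy proof mechanism has an approximation ratio for the total distance of at least $(n-k)/2\geq n/4$.
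\end{mytheorem}
\myproof
We first show that two agents $i$ and $j$ at the same point $u$ travel the same distance. Let $\phi_i(v)$ be the distance that $i$ travels if they alone move to $v$ and report truthfully, and define $\phi_j$ likewise. Strategy proofness and the triangle inequality give $|\phi_i(v)-\phi_i(u)|\leq\delta(u,v)$, and the same for $\phi_j$. Anonymity gives $\phi_i(v)=\phi_j(v)$ for $v\neq u$. Letting $v$ tend to $u$ gives $\phi_i(u)=\phi_j(u)$.

Now put $k\lfloor m/2\rfloor+1$ agents at $u$, and the other $k\lceil m/2\rceil-1$ agents at a different point $v$. Both numbers are at least $(n-k)/2$. Only one agent needs to travel, so $\opttot\leq\delta(u,v)$. Let the agents at $u$ each travel $c_u$ under the mechanism, and those at $v$ each travel $c_v$. Some facility serves agents from both points, so $c_u+c_v\geq\delta(u,v)$. The total distance is therefore at least $\frac{n-k}{2}\,\delta(u,v)$.
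\myqed

Hence, on trees and in Euclidean or Manhattan space of any fixed dimension, the best ratio for the total distance among deterministic, anonymous and strategy proof mechanisms is $\Theta(n)$. This is the same order as on the line.

\section{Networks with Cycles}

We end by showing that trees cannot be replaced by arbitrary networks. We use a theorem of \citet{sv2002}, in the form stated in Section 3.2 of \citet{alon2009}. Let $Z$ be a network without rays that contains a cycle, and let $g:Z^k\to Z$ be a strategy proof mechanism for one facility that is onto $Z$. Then there is an agent $i$ such that $g(z_1,\ldots,z_k)=z_i$ whenever all the agents are on that cycle.

\begin{mytheorem}\label{cycle}
Consider a network with at least one ray, $m\geq2$ facilities of capacity $k\geq2$, and $n=mk$ agents. There is a deterministic, anonymous and strategy proof mechanism with a bounded approximation ratio iff the network is a tree.
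\end{mytheorem}
\myproof
Theorem~\ref{tree} gives one direction. For the other, suppose that the network has a cycle, and that such a mechanism has ratio $\rho$ for the maximum distance. Form $Z$ by cutting off each ray at distance $1$ from its start. Distances within $Z$ are unchanged. Let $\Delta$ be the diameter of $Z$.

Fix $n-k$ agents at a point on a ray more than $2\rho\Delta$ away from $Z$. Let the other $k$ agents be at $z_1,\ldots,z_k\in Z$. Then $\optmax\leq\Delta$, so nobody travels more than $\rho\Delta$. No facility can therefore serve both a fixed agent and an agent in $Z$. The $k$ agents in $Z$ must share one facility, whose location we call $g(z_1,\ldots,z_k)$. The map $g$ is strategy proof. Also $g(z,\ldots,z)=z$, because $\optmax=0$ in that case.

We claim that $g$ takes values in $Z$. Suppose that $y=g(z_1,\ldots,z_k)$ lies beyond the point $w$ at which some ray was cut off. Move an agent with $z_i\neq w$ to $w$, and let $y'$ be the new location of the facility. Strategy proofness at $z_i$ and at $w$ gives
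\[ \delta(z_i,y)\leq\delta(z_i,y')\leq\delta(z_i,w)+\delta(w,y')\leq\delta(z_i,w)+\delta(w,y)=\delta(z_i,y). \]
Equality holds throughout. So $\delta(w,y')=\delta(w,y)>0$, and a shortest path from $z_i$ to $y'$ passes through $w$. This forces $y'$ to lie beyond $w$ on the ray, and hence $y'=y$. Moving all $k$ agents in turn gives $g(w,\ldots,w)=y\neq w$, a contradiction.

Thus $g:Z^k\to Z$ is strategy proof and onto, and some agent $i$ dictates its value on the cycle. Put all $k$ agents on the cycle, with $z_j\neq z_i$ for some agent $j$. Agent $i$ is served at $z_i$. If $i$ and $j$ exchange reports, both are served at $z_j$. Anonymity requires $j$ to be served at $z_i$, which is a contradiction.
\myqed

The proof needs only a long enough dead end in place of the ray. So, even on networks without rays, no such mechanism has a ratio that is bounded in terms of $m$ and $k$ alone for every network.

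\section{Conclusions}

We have shown that, with identical facilities and no spare capacity, a bounded approximation ratio is compatible with determinism, anonymity and strategy proofness far beyond the line. It can be achieved in polynomial time for any number of facilities, on any tree, and in Euclidean or Manhattan space of any dimension. In fixed dimension, the best ratio for the total distance under these requirements is $\Theta(n)$. On networks with a ray, trees are exactly the cases in which a bounded ratio is possible.

Several questions remain open. First, our ratio for the maximum distance grows with $m$, while a ratio of $2$ is possible on the line. We know no lower bound that grows with $m$, on trees or in the plane. Second, we have not determined the right dependence on the dimension. Third, our proofs use divisibility throughout, and say nothing about spare or unequal capacities. Finally, Theorem~\ref{cycle} does not settle the case of a circle, and it leaves open whether mechanisms that are not anonymous can have a bounded ratio on every network.

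\begin{thebibliography}{99}

\bibitem[Alon et~al.(2009)]{alon2009}
Alon, N.; Feldman, M.; Procaccia, A.~D.; and Tennenholtz, M. 2009.
Strategyproof approximation mechanisms for location on networks. arXiv:0907.2049.

\bibitem[Auricchio et~al.(2024)]{awz2024}
Auricchio, G.; Wang, Z.; and Zhang, J. 2024.
Facility location problems with capacity constraints: two facilities and beyond.
In {\em Proceedings of IJCAI 2024}, 2651--2659. arXiv:2404.13566.

\bibitem[Aziz et~al.(2020)]{aziz2020}
Aziz, H.; Chan, H.; Lee, B.~E.; Li, B.; and Walsh, T. 2020.
Facility location problem with capacity constraints: algorithmic and mechanism design perspectives.
In {\em Proceedings of AAAI 2020}. arXiv:1911.09813.

\bibitem[Aziz et~al.(2026)]{ams2026}
Aziz, H.; Mackenzie, S.; and Suzuki, M. 2026.
Anchoring for truthfulness: the random-anchor volume mechanism for multi-facility location. arXiv:2608.16550.

\bibitem[Fotakis and Tzamos(2014)]{ft2014}
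Fotakis, D.; and Tzamos, C. 2014.
On the power of deterministic mechanisms for facility location games.
{\em ACM Transactions on Economics and Computation} 2(4). Theorem numbers refer to arXiv:1207.0935.

\bibitem[Goemans and Williamson(1995)]{gw1995}
Goemans, M.~X.; and Williamson, D.~P. 1995.
A general approximation technique for constrained forest problems.
{\em SIAM Journal on Computing} 24(2): 296--317.

\bibitem[Jia(2026)]{jia2026}
Jia, J. 2026.
Product gap mechanisms for multi-facility location. arXiv:2608.19633.

\bibitem[Lu et~al.(2010)]{lu2010}
Lu, P.; Sun, X.; Wang, Y.; and Zhu, Z.~A. 2010.
Asymptotically optimal strategy-proof mechanisms for two-facility games.
In {\em Proceedings of ACM EC 2010}.

\bibitem[Procaccia and Tennenholtz(2013)]{pt2013}
Procaccia, A.~D.; and Tennenholtz, M. 2013.
Approximate mechanism design without money.
{\em ACM Transactions on Economics and Computation} 1(4).

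\bibitem[Schummer and Vohra(2002)]{sv2002}
Schummer, J.; and Vohra, R.~V. 2002.
Strategy-proof location on a network.
{\em Journal of Economic Theory} 104(2): 405--428.

\bibitem[Walsh(2020a)]{walsh2020a}
Walsh, T. 2020a.
Strategy proof mechanisms for facility location with capacity limits.
arXiv:2009.07986. A revised version appears in {\em Proceedings of IJCAI 2022}.

\bibitem[Walsh(2020b)]{walsh2020b}
Walsh, T. 2020b.
Strategy proof mechanisms for facility location in Euclidean and Manhattan space. arXiv:2009.07983.

\end{thebibliography}

\end{document}
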